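# A Sharp Threshold for the Nonlinearity in Time-Domain Decomposition of Semilinear Hyperbolic Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article, we determine how large a nonlinearity the Lagnese–Leugering time-domain decomposition tolerates. We use K+1 equal subintervals of a unit horizon. The decisive quantity is σ = βκ + 1/(βν) + ε/K, where β and ε are the transmission and relaxation parameters, and κ and ν weight the distributed tracking and control terms. The middle term is dropped if there is no unconstrained distributed control. For large K and small σ > 0, we construct a smooth, autonomous, energy-conserving nonlinearity of size O(σ) for which the iterates fail to converge from an open and dense set of initial guesses. With boundary control and observation only, an arbitrarily small nonlinearity thus defeats every choice of β and ε once K is large. For systems with linear boundary conditions, we also prove geometric convergence under a matching smallness condition, provided that the linear part is reversible or ε ≥ 1/K. For our model system with zero data and moderate boundary weights, the two bounds agree up to a constant factor.

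## 1. Introduction

Lagnese and Leugering [9] solve optimal control problems in parallel by cutting the horizon into subintervals and exchanging the combinations y ± βp of state and adjoint at the break points. Their scheme is a temporal counterpart of the Robin method of P.-L. Lions [10]. Krug, Leugering, Martin, Schmidt, and Weninger carried it over to semilinear hyperbolic systems [7] and then to mixed two-point boundary conditions [8]. For related Schwarz methods in time, convergence factors and scalability are known in the linear parabolic case [5, 11], and local convergence is known for nonlinear problems with overlap [12].

Theorem 3 in [7] gives convergence for all β > 0 and ε ∈ [0,1). It requires an unconstrained distributed control acting on every component, and a bound L_f on the nonlinearity such that

$$\kappa>L_f\left(\tfrac12+\|p\|_\infty\right),\qquad \nu^{-1}>\tfrac32L_f. \tag{1}$$

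Theorem 4 in [7] allows control constraints but requires linear dynamics. Remarks 8 and 9 there observe that the nonlinear proof needs both distributed control and distributed tracking. To our knowledge, it has not been decided which of these restrictions belong to the method and which only to the proof. We obtain the following answers.

- Without distributed control and tracking, a nonlinearity of small size η can limit the number of subintervals to O(1/η), whatever β and ε are. This order is optimal.
- Theorems 3 and 4 of [7] cannot be merged. Under box constraints, convergence can fail although (1) holds.
- For small κ/ν, no condition that is uniform in β and ε can admit nonlinearities of larger order than √(κ/ν).
- One of the two distributed terms already gives a smallness condition independent of K, if the boundary conditions are linear and either the linear part is reversible or ε ≥ 1/K. With distributed tracking, this includes constrained controls.

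The method is a relaxed Douglas–Rachford iteration. Cycles of that iteration are known for nonconvex feasibility problems [2, 3], and tight stepsize bounds are known when one of the two functions is smooth [14]. Our example differs in that it is an arbitrarily small smooth perturbation of a linear-quadratic problem, and the failure is caused by refining the partition.

The mechanism is as follows. Along a characteristic, the transmission errors travel around a ring of length 2K and are damped by a relative amount of order σ per revolution. We choose a nonlinearity that, when multiplied by the error in the adjoint, acts as a spurious tracking term and holds the iterates near a rotating wave. The proof adapts first-order averaging [13]. It represents the relaxation by Bernoulli sums, a device familiar from Krasnosel'skiĭ–Mann iterations [4]. The convergence proof combines the energy identity of [7, 9] with a discrete version of the perturbed energy method for damped waves [6].

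Sections 2 and 3 introduce the problem, the example, and the iteration. Section 4 proves non-convergence and Section 5 proves convergence. Section 6 compares the two results, and Section 7 concludes.

## 2. Problem Statement

Write y = (y^I, y^II) ∈ ℝ^m × ℝ^{d−m} and A = diag(−Λ^I, Λ^II), where Λ^I(t,x) and Λ^II(t,x) are positive diagonal matrices of class C¹ on [0,1]². We consider

$$\begin{aligned}
&\partial_ty+A\partial_xy=f(t,x,y)+u\quad\text{in }(0,1)^2,\qquad y(0)=y_{\rm in},\\
&y^{II}(t,0)=G^0(t)y^I(t,0),\qquad y^I(t,1)=G^1(t)y^{II}(t,1)+v(t).
\end{aligned}\tag{2}$$

The matrices G⁰ and G¹ are of class C¹, and f is measurable in (t,x) and C¹ in y. The controls satisfy u(t,x) ∈ U and v(t) ∈ V, where U and V are nonempty, closed, and convex. With κ, ρ ≥ 0, ν, μ > 0, and L² norms, the cost is

$$J=\tfrac\kappa2\|y-y_d\|^2+\tfrac\rho2\|y^{II}(\cdot,1)-y_b\|^2+\tfrac\nu2\|u\|^2+\tfrac\mu2\|v\|^2 .$$

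As in [7], the optimality system consists of (2) and

$$\begin{aligned}
&\partial_tp+\partial_x(Ap)=\kappa(y-y_d)-D_yf(t,x,y)^\top p,\qquad p(1)=0,\\
&\Lambda^Ip^I=G^{0\top}\Lambda^{II}p^{II}\quad\text{at }x=0,\\
&\Lambda^{II}p^{II}=G^{1\top}\Lambda^Ip^I-\rho(y^{II}-y_b)\quad\text{at }x=1,\\
&u=\Pi_U(p/\nu),\qquad v=\Pi_V\big((\Lambda^Ip^I)(\cdot,1)/\mu\big),
\end{aligned}\tag{3}$$

where Π denotes the metric projection.

We recall two standard facts about the linear part. Let H = L²(0,1)^d. Replace the right-hand sides of the differential equations in (2) and (3) by L² functions ℓ₁ and ℓ₂, and replace ρ(y^II − y_b) by an L² function v′. The solutions y and q are continuous in time with values in H and have L² boundary traces. There is a constant M, depending only on A, G⁰, G¹, such that for t′ ≤ t

$$\|y(t)\|\le M\big(\|y(t')\|+\|\ell_1\|+\|v\|\big),\qquad \|q(t')\|\le M\big(\|q(t)\|+\|\ell_2\|+\|v'\|\big), \tag{4}$$

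where the sources are measured on (t′,t). Moreover,

$$\langle y,q\rangle\Big|_{t'}^{t}=\int_{t'}^t\Big(\langle\ell_1,q\rangle+\langle y,\ell_2\rangle+\big(v\cdot\Lambda^Iq^I+v'\cdot y^{II}\big)\big|_{x=1}\Big). \tag{5}$$

These facts follow from weighted energy estimates and integration by parts; cf. [1]. Let 𝒰(t,t′) be the propagator of the homogeneous state equation. We call the linear part *reversible* if these operators have uniformly bounded inverses. In that case, we let M bound the inverses as well.

**Example 1.** Let d = 4, m = 2, Λ^I = Λ^II = ½I, and G⁰ = G¹ = I. This is a string with two polarizations, and its propagator is unitary. Take y_in = y_d = y_b = 0, 0 ∈ V, and U = [−R,R]⁴ with 0 ≤ R ≤ ∞. Thus R = 0 means no distributed control, and R = ∞ means full access.

Identify ℝ² with ℂ and write ⟨a,b⟩ = Re(āb). Fix χ ∈ C_c^∞(0,1) with 0 ≤ χ ≤ 1, χ(1−t) = χ(t), and χ = 1 on [1/10, 9/10]. Fix ψ ∈ C_c^∞(0,∞) equal to 1 near {sin(πt/2) : t ∈ supp χ}. For η > 0, set

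$$F(t,y)=-\frac{i\,\chi(t)\,\psi(|y|)}{2\cos(\pi t/2)}\Big(|y|-\sin\frac{\pi t}2\Big)^2\frac y{|y|},\qquad f(x,y)=\eta\,\big(0,\,F(2x-\tfrac12,y^{II})\big).$$

Extended by zero, F belongs to C_c^∞(ℝ×ℂ). It satisfies F(t,ζy) = ζF(t,y) for |ζ| = 1. Since ⟨F(t,y),y⟩ = 0, the uncontrolled system conserves energy.

The unique optimal control is zero, and f vanishes near the optimal state. If η and η²(κ+ρ)(1/ν+1/μ) are small, then zero is also the only solution of (2), (3). Indeed, for any solution, (5) gives J ≤ Cη‖y‖‖p‖, while (4) gives ‖y‖² ≤ C(1/ν+1/μ)J and ‖p‖² ≤ C(κ+ρ)J.

## 3. Time-Domain Decomposition

Let K ≥ 1, h = 1/(K+1), T_k = kh, and I_k = (T_k, T_{k+1}). Fix β > 0 and ε ∈ [0,1), and put ω = 1−ε. Given transmission data Xⁿ = (φⁿ_{k−1,k}, φⁿ_{k,k−1})_{k=1}^K ∈ H^{2K}, one solves (2), (3) on each I_k subject to y₀ⁿ(0) = y_in, p_Kⁿ(1) = 0, and

$$(y^n_{k-1}+\beta p^n_{k-1})(T_k)=\phi^n_{k-1,k},\qquad (y^n_k-\beta p^n_k)(T_k)=\phi^n_{k,k-1}. \tag{6}$$

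The update is

$$\begin{aligned}
\phi^{n+1}_{k-1,k}&=\varepsilon\phi^n_{k-1,k}+\omega\,(y^n_k+\beta p^n_k)(T_k),\\
\phi^{n+1}_{k,k-1}&=\varepsilon\phi^n_{k,k-1}+\omega\,(y^n_{k-1}-\beta p^n_{k-1})(T_k).
\end{aligned}\tag{7}$$

This is the iteration (13)–(15) of [7]. We call any sequence obtained in this way a *run*. Our theorems apply to every run, so we do not need uniqueness for the local problems.

**Remark 1.** In Example 1, a run exists for every X⁰. The local system is the optimality system of the virtual control problem of [7]. That problem minimizes the cost on I_k plus

$$\tfrac1{2\beta}\big(\|y_k(T_k)-\phi_{k,k-1}\|^2+\|y_k(T_{k+1})-\phi_{k,k+1}\|^2\big),$$

where undefined terms are omitted and the initial state is free for k ≥ 1. It splits into ODE control problems along the reflected characteristics. Each has a minimizer by the direct method, and the minimizers can be selected measurably. Comparison with the zero trajectory bounds them linearly by the transmission data. They therefore form an L² solution of the local system.

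## 4. Failure of Convergence for Small Nonlinearities

We consider a run for Example 1. In this section, C and all implied constants depend only on χ and ψ, and sequences carry the maximum norm.

For 0 < ξ < ½, the characteristic x = ξ + t/2 does not meet the boundary. We collect the transmission data on it in the sequence

$$z_k=\phi^{II}_{k,k-1}(\xi+\tfrac12T_k)\quad(1\le k\le K),\qquad z_{-k}=-\phi^{II}_{k,k+1}(\xi+\tfrac12T_{k+1})\quad(0\le k<K),$$

extended by z_{j+2K} = −z_j. Let (Sz)_j = z_{j−1} and P = εI + ωS, so that ‖P‖ ≤ 1. For 0 ≤ k ≤ K, put t_k = k/K ∈ [T_k, T_{k+1}] and

$$Y_k(z)=\frac{z_k-z_{-k}}2,\qquad Q_k(z)=-\frac{z_k+z_{-k}}2,\qquad g_{\pm k}(z)=F(t_k,Y_k)\pm D_yF(t_k,Y_k)^\top Q_k .$$

Since g₀ = g_{±K} = 0, the sequence g(z) also extends antiperiodically. Finally, let

$$\alpha_0=\beta\kappa+\min\{R,1/(\beta\nu)\}+\eta\big(K^{-1}+|\xi-\tfrac14|\big).$$

**Proposition 1.** *Let η, α₀ ≤ 1 and let K be sufficiently large. Denote by y_k and q_k the restrictions of (y_kⁿ)^II and β(p_kⁿ)^II to the characteristic. For almost every such ξ, and every n with ‖zⁿ‖ ≤ 2,*

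$$|y_k-Y_k(z^n)|+|q_k-Q_k(z^n)|\le Ch\quad\text{on }I_k, \tag{8}$$

*and*

$$z^{n+1}=Pz^n+\omega hS\big(\eta g(z^n)+r^n\big) \tag{9}$$

*with ‖rⁿ‖ ≤ Cα₀.*

*Proof.* Along almost every characteristic,

$$\dot y_k=\eta F(t+2\xi-\tfrac12,y_k)+u_k,\qquad \dot q_k=\beta\kappa y_k-\eta D_yF(t+2\xi-\tfrac12,y_k)^\top q_k,$$

with |u_k| ≤ 2 min{R, 1/(βν)}(1+|q_k|). The pair (Y_k, Q_k) is the unique constant pair satisfying the two end conditions on I_k, including for k = 0 and k = K. Hence the left-hand side of (8) is at most

$$C\int_{I_k}(|\dot y_k|+|\dot q_k|)\le Ch\big(1+\max|y_k|+\max|q_k|\big).$$

For small h, absorption gives (8).

The increments of y_k and q_k over I_k are therefore

$$\Delta_ky=h\eta F(t_k,Y_k)+O(h\alpha_0),\qquad \Delta_kq=-h\eta D_yF(t_k,Y_k)^\top Q_k+O(h\alpha_0).$$

By (6) and (7), we have z^{n+1} = Pzⁿ + ωSg̃. Here g̃_{±k} = Δ_k y ∓ Δ_k q for 0 < k < K, while g̃₀ = 2Δ₀y and g̃_{−K} = 2Δ_K q. Since F(0,·) = F(1,·) = 0, this proves (9). ∎

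We now introduce the rotating wave. Let θ = π/(2K) and **e**_j = −i exp(ijθ). Then

$$S\mathbf e=e^{-i\theta}\mathbf e,\qquad Y_k(\mathbf e)=\sin\frac{\pi t_k}2,\qquad Q_k(\mathbf e)=i\cos\frac{\pi t_k}2 .$$

For |ζ| = 1, both F(t,·) and its derivative vanish at ζ sin(πt/2). Moreover,

$$\Big\langle F\big(t,\zeta\sin\tfrac{\pi t}2+y'\big),\,i\zeta\cos\tfrac{\pi t}2\Big\rangle=-\tfrac12\chi(t)\langle\zeta,y'\rangle^2+O(|y'|^3).$$

This is the spurious tracking term. Let χ_j be the K-periodic extension of χ(j/K), which is even in j. For ‖z′‖ ≤ 3, Taylor's formula gives

$$g(\zeta\mathbf e+z')=-B_\zeta z'+O(\|z'\|^2),\qquad (B_\zeta z')_j=\tfrac12\chi_j\langle\zeta,z'_j-z'_{-j}\rangle\,\zeta . \tag{10}$$

The real-linear operators B_ζ have norm at most 1 and are 1-Lipschitz in ζ.

Next, we average (9) over one revolution. Products of sequences are taken componentwise. For a 2K-periodic sequence w, define

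$$(\mathcal Bw)_j=\frac1K\sum_{k=0}^{K-1}\chi_k\,(w_j+\overline{w_{j-2k}}).$$

Put N = ⌈2K/ω⌉ and γ = ηhK/2 ∈ [η/4, η/2].

**Proposition 2.** *Let η, Δ, α, and 1/K be sufficiently small. Suppose that z⁰ = **e**(1+w) with ‖w‖ ≤ Δ, and that (9) holds with ‖rⁿ‖ ≤ α whenever n < N and ‖zⁿ‖ ≤ 2. Put ζ_n = exp(−iθωn). Then, uniformly in ε ∈ [0,1),*

$$\|z^n-\zeta_n\mathbf e\|\le C(\Delta+\alpha+K^{-1})\qquad(0\le n\le N), \tag{11}$$

$$\big\|z^N-P^N[\mathbf e(1+w-\gamma\mathcal Bw)]\big\|\le C\big(\alpha+\eta K^{-1}+\eta\Delta(\Delta+\eta+K^{-1/2})\big). \tag{12}$$

*Proof.* We have P**e** = λ**e** with λ = ε + ω exp(−iθ). Taylor's formula gives |λ − ζ₁| ≤ εωθ²/2. Since 2K ≤ ωN ≤ 2K+1,

$$|\lambda^n-\zeta_n|\le C\varepsilon/K\qquad(n\le N). \tag{13}$$

Put d_n = ‖zⁿ − Pⁿz⁰‖. As long as ‖zⁿ‖ ≤ 2, relations (9), (10), and (13) give

$$d_{n+1}\le d_n+C\omega h\,(\eta d_n+\eta\Delta+\eta/K+\alpha).$$

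Since ωhN ≤ 2, induction and Gronwall's lemma yield d_n ≤ C(ηΔ + η/K + α) and ‖zⁿ‖ ≤ 2 for all n ≤ N. Thus

$$z^n=\zeta_n\mathbf e+P^n(\mathbf ew)+O(\eta\Delta+\alpha+K^{-1}),$$

which proves (11). Inserting this into (10) and summing (9), we obtain, up to the error allowed in (12),

$$z^N=P^Nz^0-\eta h\,\Sigma(\mathbf ew),\qquad \Sigma=\sum_{n=0}^{N-1}\omega P^{N-1-n}SB_{\zeta_n}P^n .$$

To evaluate Σ, let ι₀, ι₁, … be independent Bernoulli variables with mean ω, and let b_n = ι₀ + … + ι_{n−1}. Then Pⁿ = 𝔼S^{b_n}, and independence gives

$$\Sigma=\mathbb E\sum_{n=0}^{N-1}\iota_n\,S^{b_N-b_n}B_{\zeta_n}S^{b_n}.$$

For n ≤ N we have 𝔼|b_n − ωn| ≤ √(2K+1). Replacing ζ_n by exp(−iθb_n) therefore changes Σ by at most ωNθ√(2K+1) = O(√K). After this replacement, the sum inside the expectation is

$$S^{b_N}\sum_{l=0}^{b_N-1}S^{-l}B_{\exp(-il\theta)}S^l .$$

Replacing the upper limit by 2K−1 costs another O(√K) in expectation. Hence

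$$\Sigma=P^N\sum_{l=0}^{2K-1}S^{-l}B_{\exp(-il\theta)}S^l+O(\sqrt K).$$

It remains to compute this sum. Write k = j+l and ϑ_k = exp(−2ikθ). Using ⟨ζ,a⟩ζ = (a+ζ²ā)/2 and $e^{-2il\theta}\,\overline{\mathbf e_j}=-\vartheta_k\mathbf e_j$, we find

$$\big(S^{-l}B_{\exp(-il\theta)}S^l(\mathbf ew)\big)_j=\tfrac14\chi_k\mathbf e_j\big[w_j+\overline{w_{j-2k}}-\vartheta_k(w_{j-2k}+\overline{w_j})\big].$$

Both χ_k and w_{j−2k} are K-periodic in k, whereas ϑ_{k+K} = −ϑ_k. The terms containing ϑ_k thus cancel, and the sum over l equals (K/2)**e**ℬw. This proves (12). ∎

We use (12) to construct a trapping region. Split a 2K-periodic sequence as w = w° + w^⊥, where

$$w^\circ_j=\frac1K\sum_{k=0}^{K-1}w_{j-2k}$$

is its mean over the parity class of j. Let χ° be the mean of χ_k. For K ≥ 20 we have χ° ≥ ¾. The operator ℬ respects the splitting, and

$$\mathcal Bw^\circ=2\chi^\circ\operatorname{Re}w^\circ,\qquad (\mathcal Bw^\perp)_j=\chi^\circ w_j^\perp-\frac1K\sum_{k=0}^{K-1}(1-\chi_k)\overline{w^\perp_{j-2k}} .$$

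Since 1 − γχ° + γ(1−χ°) ≤ 1 − η/8, we have the following property.

(P) The map I − γℬ contracts w^⊥ and Re w° by the factor 1 − η/8, and it leaves Im w° unchanged.

For z = **e**W with W°_j = a + (−1)^j b, define

$$\Theta_1(z)=\max\big\{\||W^\circ|-1\|,\ \|W^\perp\|\big\},\qquad \Theta_2(z)=\max\big\{||a|-1|,\ |b|,\ \|W^\perp\|\big\}.$$

Both functions are 2-Lipschitz and vanish at **e**. We need two of them because the parity classes decouple when ε = 0.

With constants c\_\*, δ\_\*, K\_\* to be chosen, assume that |ξ − ¼| < δ\_\* and

$$0<\eta\le c_*,\qquad K\ge K_*,\qquad \beta\kappa+\min\Big\{R,\frac1{\beta\nu}\Big\}+\frac\varepsilon K\le c_*\eta . \tag{14}$$

Put $\tau=c_*+\delta_*+K_*^{-1/2}$, so that α₀ ≤ ητ. Let c₁ ∈ (0, ⅛] be a further small constant, and let δ > 0 be small.

*Case 1: εK ≤ c₁η.* We move the relaxation into the remainder. Whenever ‖zⁿ‖ ≤ 2, equation (9) becomes

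$$z^{n+1}=Sz^n+hS\big(\eta g(z^n)+\tilde r^n\big),\qquad \|\tilde r^n\|\le C\eta(\tau+c_1).$$

Let **s** be a 2-periodic sequence of modulus one. Then g(**s**z) = **s**g(z), because j and −j have the same parity. The substitution zⁿ ↦ (Sⁿ**s**)zⁿ therefore preserves both the form of this recursion and Θ₁. We may thus assume that W° is positive at n = 0.

If Θ₁(z⁰) ≤ δ, then w = W − 1 satisfies ‖w‖ ≤ 2δ, and w° is real. Apply Proposition 2 with ε = 0, for which N = 2K and P^N = −I. By (P),

$$\Theta_1(z^{2K})\le(1-\eta/8)\,\delta+C_1\eta\,(\delta^2+c_1+\tau). \tag{15}$$

*Case 2: εK > c₁η.* Suppose that Θ₂(z⁰) ≤ δ. After a common rotation, we have a > 0 and ‖W − 1‖ ≤ 3δ. By (P), the map w ↦ w − γℬw keeps a − 1 real, contracts a − 1 and W^⊥, and does not increase |b|.

The operator P^N respects the splitting and does not increase ‖W^⊥‖. It multiplies a by λ^N, whose modulus is 1 + O(ητ) by (13) and (14). It multiplies b by a number of modulus

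$$|\varepsilon-\omega e^{-i\theta}|^N\le(1-2\varepsilon\omega)^{N/2}\le e^{-2\varepsilon K}\le1-c_1\eta .$$

Proposition 2 now gives

$$\Theta_2(z^N)\le(1-c_1\eta)\,\delta+C_1\eta\,(\delta^2+\tau). \tag{16}$$

The constant C₁ ≥ 1 does not depend on δ, c₁, or τ. We choose, in this order,

$$\delta_1\le\frac1{24C_1},\qquad c_1\le\frac{\delta_1}{24C_1},\qquad \delta_2\le\frac{c_1}{2C_1},\qquad \tau\le\frac{c_1\delta_2}{2C_1}.$$

By (15) and (16), in Case i the inequality Θ_i ≤ δ_i is reproduced after every revolution. It holds initially if ‖z⁰ − **e**‖ < δ\_\*.

By (11), every zⁿ then lies within Cδ₁ of a sequence **se**, with **s** 2-periodic and of modulus one. We take δ₁ small enough and apply (8). This proves the first part of the following theorem.

**Theorem 1.** *There are constants c\_\*, δ\_\* > 0 and K\_\* with the following property. Consider Example 1 with arbitrary ρ ≥ 0 and μ > 0, and assume (14).*

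*(i) For every run and almost every ξ with |ξ − ¼| < δ\_\* and ‖z⁰(ξ) − **e**‖ < δ\_\*,*

$$\Big||(y^n_k)^{II}(t,\xi+\tfrac t2)|-\sin\frac{\pi t}2\Big|\le\frac14,\qquad \Big|\beta|(p^n_k)^{II}(t,\xi+\tfrac t2)|-\cos\frac{\pi t}2\Big|\le\frac14$$

*for all n, all k, and all t ∈ I_k.*

*(ii) There is an open and dense set 𝒪 ⊂ H^{2K}, depending only on K, such that every run starting in 𝒪 satisfies*

$$\inf_n\|y^n\|_{L^2((0,1)^2)}>0,\qquad \inf_n\|p^n\|_{L^2((0,1)^2)}>0 .$$

*In particular, no subsequence of the iterates converges to the optimal solution.*

*Proof of (ii).* Let 𝒪 consist of those X⁰ for which the ξ described in (i) form a set of positive measure. Its complement is closed, since L² convergence implies almost everywhere convergence of a subsequence. It is dense, since replacing z⁰(ξ) by **e** on a set of small measure changes X⁰ arbitrarily little. Integrating the bounds in (i) gives the claim. ∎

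**Remark 2.** The bad initial guesses include an L^∞ ball whose radius does not depend on K. The proof uses neither the boundary conditions nor the way in which local solutions are selected. It therefore also covers other matrices G⁰, G¹, and globally optimal solutions of the virtual control problems. For R > 0, the distributed controls fail to converge to the optimal one as well. We make no such claim for the boundary controls.

## 5. Convergence Below the Threshold

We return to the general problem. Let (y\*, p\*, u\*, v\*) solve (2), (3), and let X\* be its transmission data. We assume that, for almost all (t,x) and all y,

$$|D_yf(t,x,y)|\le L,\qquad \beta\,\big|\big(D_yf(t,x,y)-D_yf(t,x,y^*)\big)^\top p^*\big|\le L\,|y-y^*| . \tag{17}$$

The second condition is void if p\* = 0. Define

$$\sigma=\beta\kappa+\frac{\mathbf 1_{\{U=\mathbb R^d\}}}{\beta\nu}+\frac\varepsilon K,\qquad \Gamma=\max\Big\{1,\beta\kappa,\beta\rho,\frac1{\beta\nu},\frac1{\beta\mu}\Big\},\qquad s=\min\Big\{\sigma,\frac1\Gamma\Big\}.$$

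In Γ, we omit 1/(βν) if U = {0}, and we omit 1/(βμ) if V = {0}. We suppose that s > 0, that L ≤ cs for a small constant c, and that the linear part is reversible or ε ≥ 1/K. All constants in this section depend only on M.

Fix one step of a run. Write y, u, v for the errors in the state and the controls, and put q = β(pⁿ − p\*). On each I_k, these functions solve the linear problems of Section 2 with v′ = βρ y^II(·,1) and

$$|\ell_1-u|\le L|y|,\qquad |\ell_2-\beta\kappa y|\le L(|y|+|q|).$$

Let y^±, q^± ∈ H^K be the right and left traces at the break points. Write y^± = ȳ ± ŷ and q^± = q̄ ± q̂. With |·| denoting the norm on products of H, set

$$\begin{aligned}
&E_y=|\bar y|^2+|\hat y|^2,\qquad E_q=|\bar q|^2+|\hat q|^2,\qquad E=E_y+E_q,\\
&\mathcal D=\beta\kappa\|y\|^2+\beta\rho\|y^{II}(\cdot,1)\|^2+\beta\nu\|u\|^2+\beta\mu\|v\|^2,\qquad \mathcal G=\mathcal D+\varepsilon(|\hat y|^2+|\hat q|^2),\\
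&\mathcal N=\|y\|^2+\|q\|^2,\qquad \mathcal S=\|\ell_1\|^2+\|\ell_2\|^2+\|v\|^2+\|v'\|^2 .
\end{aligned}$$

By definition, 𝒮 ≤ C(Γ𝒟 + L²𝒩). By (4), 𝒩 ≤ C(hE + 𝒮). Since L ≤ c and sΓ ≤ 1, absorption gives

$$s\mathcal N\le C(\mathcal D+shE),\qquad \mathcal S\le C(\Gamma\mathcal D+L^2hE). \tag{18}$$

We describe Xⁿ − X\* by the half-sums and half-differences of its two entries at each break point. In these coordinates, it equals Z, and X^{n+1} − X\* equals εZ + ωZ′, where

$$Z=(\bar y-\hat q,\ \bar q-\hat y),\qquad Z'=(\bar y+\hat q,\ \bar q+\hat y).$$

With ℱ = ⟨y⁻,q⁻⟩ − ⟨y⁺,q⁺⟩, we obtain the energy relations of [7, 9] in the form

$$|Z|^2=E+\mathcal F,\qquad |Z'|^2=E-\mathcal F,\qquad \mathcal F\ge\mathcal D-2L\mathcal N. \tag{19}$$

For the inequality, sum (5) over the subintervals. The projections in (3) give u·q ≥ βν|u|² and v·(Λ^I q^I)(·,1) ≥ βμ|v|².

The dissipation 𝒟 may control only one of y and q. We now construct a quadratic form that transfers it to the other. Define the nilpotent operator 𝖴 on H^K by (𝖴z)₁ = 0 and (𝖴z)_{k+1} = 𝒰(T_{k+1},T_k)z_k. Then

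$$y^-=\mathsf Uy^++\mathsf b_1,\qquad q^+=\mathsf U^*q^-+\mathsf b_2,$$

where 𝖻₁ and 𝖻₂ collect the responses to the sources on the single subintervals.

The entries of (I − 𝖴)⁻¹𝖻₁ are the values at T_k of the solution on (0,1) with zero initial value and sources ℓ₁, v. Up to sign, the same holds for (I + 𝖴)⁻¹𝖻₁ after the sources on I_k are multiplied by (−1)^k. By (4), both vectors have squared norm at most CK𝒮. The adjoint is treated in the same way.

Let 𝖢 = (I + 𝖴)(I − 𝖴)⁻¹. Since ‖𝖴^j‖ ≤ M for j ≥ 1, we have ‖𝖢^{±1}‖ ≤ CK. Up to errors of squared norm CK𝒮,

$$\bar y\simeq\mathsf C\hat y,\qquad \hat y\simeq\mathsf C^{-1}\bar y,\qquad \bar q\simeq-\mathsf C^*\hat q,\qquad \hat q\simeq-(\mathsf C^*)^{-1}\bar q . \tag{20}$$

Put $\Phi(Z_1,Z_2)=\tfrac12\langle Z_1,(\mathsf C+(\mathsf C^*)^{-1})Z_2\rangle$. By (20),

$$\begin{aligned}
\Phi(Z')-\Phi(Z)&=\langle\bar y,\mathsf C\hat y\rangle+\langle\mathsf C^{-1}\bar y,\hat y\rangle+\langle\mathsf C^*\hat q,\bar q\rangle+\langle\hat q,(\mathsf C^*)^{-1}\bar q\rangle\\
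&=E_y-E_q+O\big(\sqrt{KE\mathcal S}\big).
\end{aligned}$$

Let Ψ = |·|² + δhΦ with |δ| ≤ c₀. We take c₀ so small that ½|·|² ≤ Ψ ≤ 2|·|². Since Ψ is quadratic,

$$\Psi(\varepsilon Z+\omega Z')=\varepsilon\Psi(Z)+\omega\Psi(Z')-\varepsilon\omega\Psi(Z'-Z).$$

Together with (19) and Young's inequality, this gives

$$\frac{\Psi(\varepsilon Z+\omega Z')-\Psi(Z)}\omega\le-2\mathcal G+4L\mathcal N+\mathcal R,\qquad \mathcal R=\delta h(E_y-E_q)+|\delta|\big(\tfrac14hE+C\mathcal S\big). \tag{21}$$

We also need the trace bounds

$$hE_y\le C(\|y\|^2+\mathcal S+\mathcal G),\qquad hE_q\le C(\|q\|^2+\mathcal S+\mathcal G). \tag{22}$$

To prove them, apply (4) between t′ ∈ I_k and T_{k+1}, square, integrate in t′, and sum over k. This gives h|y⁻|² ≤ C(‖y‖² + 𝒮). In the reversible case, the same argument bounds h|y⁺|². If ε ≥ 1/K, we use h|ŷ|² ≤ 𝒢 instead. The proof for q is symmetric.

One of the three terms in σ is at least s/3. We choose δ accordingly, independently of n, and show that

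$$\mathcal R\le\mathcal G-\tfrac12c_0\,shE \tag{23}$$

if c₀ and c are small.

1. If βκ ≥ s/3, then s‖y‖² ≤ 3𝒟. By (18) and (22), shE_y ≤ C(𝒢 + L²shE). Take δ = c₀s and write E_y − E_q = 2E_y − E. Then ℛ ≤ −¾c₀shE + Cc₀(𝒢 + L²shE), which gives (23).
2. If U = ℝ^d and 1/(βν) ≥ s/3, then u = q/(βν), so s‖q‖² ≤ 3𝒟. The same argument applies with δ = −c₀s.
3. If ε/K ≥ s/3, take δ = 0. By (20), hE ≤ CK(|ŷ|² + |q̂|²) + C𝒮. With (18), this yields shE ≤ C𝒢 and hence (23).

By (18), we have 4L𝒩 ≤ Cc(𝒢 + shE). For small c, the right-hand side of (21) is therefore at most −c₀shE/4. Since Ψ(Z) ≤ 4E, each step multiplies Ψ by at most 1 − c₀ωsh/16.

Finally, (18) and (19) give E + 𝒟 ≤ 2|Z|². By (4) and (18), the squared errors at any fixed time are then at most C(E + 𝒮) ≤ CΓ|Z|². We have proved the following result.

**Theorem 2.** *Suppose that the linear part is reversible or that ε ≥ 1/K. There are c, C > 0, depending only on M, with the following property. If (2), (3) has a solution satisfying (17) with L ≤ cs, where s > 0, then every run satisfies*

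$$\|X^n-X^*\|^2\le4\Big(1-\frac{c(1-\varepsilon)s}K\Big)^n\|X^0-X^*\|^2$$

*and*

$$\max_k\sup_{t\in I_k}\Big(\|(y_k^n-y^*)(t)\|^2+\beta^2\|(p_k^n-p^*)(t)\|^2\Big)\le C\,\Gamma\,\|X^n-X^*\|^2 .$$

## 6. Sharpness

Keep the linear part and the zero data of Example 1, and let R ∈ {0, ∞}. Let L_crit be the supremum of zero and all L with the following property: for every f with f(t,x,0) = 0 and |D_y f| ≤ L, the iterates of every run converge to zero in L².

**Theorem 3.** *There are absolute constants c, C > 0 such that, for K ≥ K\_\* and σ ≤ c,*

$$c\,\min\{\sigma,1/\Gamma\}\le L_{\rm crit}\le C\sigma .$$

*In particular, L_crit is of exact order σ if σβρ ≤ 1 and either σ ≤ βμ or V = {0}.*

*Proof.* The lower bound is Theorem 2 with y\* = p\* = 0. For $0<\sigma\le c_*^2$, the upper bound is Theorem 1 with η = σ/c\_\*. For σ = 0, Theorem 1 applies to arbitrarily small η. The additional conditions imply σΓ ≤ 1. ∎

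**Corollary 1** (Boundary control and observation). *In Example 1, let κ = R = 0 and 0 < η ≤ c\_\*. If K ≥ max{K\_\*, 1/(c\_\*η)}, then no run starting in 𝒪 converges to the optimal solution, for any β > 0 and any ε ∈ [0,1). If η max{K, ρ, 1/μ} is below an absolute constant, then every run with β = 1 and ε = ½ converges.*

*Proof.* Here σ = ε/K. Apply Theorems 1 and 2. ∎

**Corollary 2** (Control constraints). *For any κ, ν, μ, ρ > 0, there are η, R, β > 0 and K with the following properties. Example 1 satisfies (1), and its optimality system has only the zero solution. Nevertheless, no run starting in 𝒪 converges to that solution, for any ε ∈ [0,1).*

*Proof.* We have p\* = 0, and f and its derivatives are O(η). The first two properties therefore hold for small η. Now choose K ≥ K\_\*, R, and β so that 1/K, R, and βκ are all at most c\_\*η/3. Then (14) holds. ∎

**Remark 3.** With full access, the choice β = (κν)^{−1/2} and ε = 0 gives σ = 2√(κ/ν). For small κ/ν, Theorem 3 thus excludes any sufficient condition, uniform in β, ε, and K, that admits nonlinearities of larger order than √(κ/ν). For small κ = 1/ν, condition (1) is therefore optimal up to a constant. Tuning β can do better. For κ ≤ ν, ρ = 0, and V = {0}, the choice β = 1/κ gives s = 1 in Theorem 2.

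## 7. Conclusion

For the model system, the admissible size of the nonlinearity is of order βκ + 1/(βν) + ε/K in the range covered by Theorem 3, with the middle term absent if there is no distributed control. Distributed tracking, unconstrained distributed control, and relaxation can each compensate a nonlinearity. Only the first two do so uniformly in the number of subintervals.

We have not optimized the constants or determined the threshold for large σ. The example uses a specially designed nonlinearity and two components of equal speed. Whether the friction laws of gas networks produce the same effect remains open.
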